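# A spectral conjugate gradient method without line search: on strictly convex quadratics the short step-length converges and the long one can diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gradient method converges without line search on every strictly convex quadratic. We ask whether this remains true when the spectral step-length multiplies a whole conjugate gradient direction, as proposed by Rong, Su and Gao. Their direction is a convex combination with weight $\mu$ on the negative gradient.

With the short Barzilai–Borwein step-length the answer is yes for every $\mu\in[1/2,1]$, and $O(\kappa\log(1/\varepsilon))$ iterations suffice in any dimension, where $\kappa$ is the condition number. The result extends to functions with $A\preceq\nabla^2f\preceq qA$, for a fixed positive definite $A$, if the step is divided by $q$. With the long step-length the answer is no for every $\mu\in(1/2,1)$, already in two variables.

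For arbitrary nonnegative conjugate gradient parameters on quadratics, the short step-length tolerates a memory term of norm $\|g_k\|/20$ whatever the condition number. The tolerance of the long step-length has exact order $\|g_k\|/\sqrt\kappa$.

**Mathematics Subject Classification:** 90C30, 90C25, 65K05

**Keywords:** unconstrained optimization, spectral conjugate gradient method, Barzilai–Borwein step-length, global convergence, nonmonotone line search

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n,\tag{1}$$

where $f$ is smooth with gradient $g$. A conjugate gradient method for (1) takes steps $x_{k+1}=x_k+t_kd_k$, where $d_k$ combines $-g_k=-g(x_k)$ with a multiple $\beta_kd_{k-1}$ of the previous direction. The step-length $t_k$ normally comes from a line search.

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Barzilai and Borwein [1] introduced the long and short spectral step-lengths

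$$\theta^L_{k+1}=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \theta^S_{k+1}=\frac{s_k^Ty_k}{y_k^Ty_k}.\tag{2}$$

For $d_k=-g_k$, Raydan [2] proved convergence on all strictly convex quadratics without line search, and Dai and Liao [3] proved an R-linear rate. Li and Sun [4] improved the rate. Yang and Yuan found the sharp asymptotic rate [5] and a Lyapunov function built from the extreme spectral components [6]. These analyses use the fact that a gradient step multiplies each eigencomponent of the gradient by a scalar, and a memory term destroys this structure. On general strongly convex functions the spectral gradient method can cycle [7]. Convergence can be restored by restricting the step-lengths; see [7, 8] and the related method of Malitsky and Mishchenko [9].

Less is known for conjugate gradient directions. The spectral method of Birgin and Martínez [10] uses a Wolfe line search. The step formula of Sun and Zhang [11] needs no search, but contains a constant that must be small relative to the Lipschitz constant of $g$. Dai and Kou [12] found numerically that one of their Barzilai–Borwein conjugate gradient methods works well without line searches, and suggested that its trial steps may eventually always be accepted.

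Rong, Su and Gao [13] proposed to multiply the whole direction

$$d_k=-\mu g_k+(1-\mu)\beta_kd_{k-1},\qquad 
\beta_k=\begin{cases}0,& k=0\ \text{ or }\ g_k^Td_{k-1}\le0,\\[1mm] \dfrac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\|d_{k-1}\|},&\text{otherwise},\end{cases}\tag{3}$$

by $\theta_k^L$, with $\mu\in(1/2,1]$. The parameter comes from Narushima and Yabe [14]. The idea of deflecting only when $g_k^Td_{k-1}>0$ goes back to Camerini, Fratta and Maffioli [15]. In [13] the nonmonotone rule of Yu and Pu [16] is applied to the trial step $-\delta(g_k^Td_k/\|d_k\|^2)d_k$. This step does not change when $d_k$ is rescaled, so the spectral factor cancels. The convergence theorem of [13] therefore leaves open what happens when the spectral step is actually taken.

We answer this question as follows.

1. With $t_k=\theta_k^S$ and any $\mu\in[1/2,1]$, the directions (3) give linear convergence on every strictly convex quadratic, from every starting point. No function values, safeguards or bounds on the spectrum are used. With $t_k=\theta_k^S/q$ the same holds whenever $A\preceq\nabla^2f\preceq qA$ for some positive definite $A$ (Theorem 3.1).
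2. Suppose the rule of [16] is added and the iterates converge to a nondegenerate minimizer of a $C^2$ function. If the safeguards are wide enough, an equally weighted memory of order $\kappa\log\kappa$ eventually accepts every short spectral step (Theorem 3.2).
3. With $t_k=\theta_k^L$, for every $\mu\in(1/2,1)$ the iteration diverges from some starting point on some strictly convex quadratic in two variables (Theorem 4.1).
4. Let $d_k=-g_k+\beta_kd_{k-1}$ with arbitrary $0\le\beta_k\le\rho\|g_k\|/\|d_{k-1}\|$. On strictly convex quadratics the short step-length converges for $\rho=1/20$. For the long one, the largest safe $\rho$ has exact order $\kappa^{-1/2}$ (Theorem 3.3, Corollary 3.1 and Theorem 4.2).

We know of no earlier extension of Raydan's theorem to conjugate gradient directions whose deflection may stay of fixed size as $\kappa\to\infty$. It does not follow from a general insensitivity to errors: unstructured relative errors of any fixed size can make the short step-length diverge (Theorem 4.3). Our iteration bound has the same order in $\kappa$ as that of the gradient method. We do not claim acceleration, and the constants are not optimized.

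Section 2 states the algorithms, Section 3 proves convergence, and Section 4 gives the divergent examples.

## 2 The spectral conjugate gradient method with the short step-length

The first algorithm has no line search. On quadratics one takes $\alpha=1$.

**Algorithm 2.1**

**Step 0.** Choose $x_0$, $\mu\in[1/2,1]$, $\alpha\in(0,1]$ and any $t_0>0$. Set $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Compute $d_k$ by (3) and set $x_{k+1}=x_k+t_kd_k$.

**Step 3.** Set $t_{k+1}=\alpha\theta^S_{k+1}$, increase $k$ by one and return to Step 1.

For general functions we add the nonmonotone rule of [16].

**Algorithm 2.2**

**Step 0.** Choose $x_0$, $\mu\in[1/2,1]$, an integer $M\ge1$, $w\in(0,1/M]$, $\gamma\in(0,1)$, $0<\sigma_1\le\sigma_2<1$ and $0<\theta_{\min}\le\theta_0\le\theta_{\max}$. Set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise compute $d_k$ by (3) and set $t=\theta_k$.

**Step 2.** Choose weights $w_{kr}\ge w$, $0\le r<\min\{k+1,M\}$, with sum one. Replace $t$ by a number in $[\sigma_1t,\sigma_2t]$ until

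$$f(x_k+td_k)\le\max\Big\{f(x_k),\sum_rw_{kr}f(x_{k-r})\Big\}+\gamma t\,g_k^Td_k.\tag{4}$$

Set $t_k=t$ and $x_{k+1}=x_k+t_kd_k$.

**Step 3.** If $s_k^Ty_k\le0$, set $\theta_{k+1}=\theta_{\max}$. Otherwise let $\theta_{k+1}$ be the projection of $\theta^S_{k+1}$ onto $[\theta_{\min},\theta_{\max}]$. Increase $k$ by one and return to Step 1.

## 3 The global convergence of the method

We assume throughout that $g_k\ne0$ for all $k$. Otherwise the estimates hold up to termination.

**Assumption 3.1** The function $f$ is twice continuously differentiable, with minimizer $x^*$, and the following hold for all $x$.

A: $mI\preceq\nabla^2f(x)\preceq LI$ with $m>0$. We put $\kappa=L/m$.

B: $A\preceq\nabla^2f(x)\preceq qA$ for a fixed positive definite matrix $A$.

The algorithm does not use $A$. Strictly convex quadratics have $q=1$. A function $\sum_i\varphi_i(a_i^Tx)$ with $0<c_1\le\varphi_i''\le c_2$ has $q=c_2/c_1$ for any vectors $a_i$ spanning $R^n$.

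We allow any $t_0>0$ and any later step-lengths with

$$\tau/L\le t_k\le\alpha\theta_k^S\quad(k\ge1),\qquad\text{where }0<\tau\le\alpha\le1,\quad \alpha q\le1.0005.\tag{5}$$

Since $1/L\le\theta_k^S\le1/m$, Algorithm 2.1 satisfies (5) with $\tau=\alpha$ whenever $\alpha q\le1.0005$. The small margin above $1$ is needed for Theorem 3.2.

Translate so that $x^*=0$, and write $\nu=1-\mu$ and $a^+=\max\{a,0\}$. The steps we consider have the form

$$s_k=-\mu G_k+b_ks_{k-1},\qquad G_k=t_kg_k,\qquad b_k\ge0,\quad b_0=0,\quad g_k^Ts_k<0.\tag{6}$$

Define $u_0=0$ and

$$S_k=\|s_k\|,\quad P_k=-\mu G_k^Ts_k,\quad E_k=1.0005\,\mu G_k^Tx_k,\quad X_k=S_k^2-E_k,$$

$$u_k=x_k^Ts_{k-1},\qquad \lambda_k=\frac{g_{k+1}^Ts_k}{y_k^Ts_k}<1 .$$

Let $T_k$ be the tangent of the angle between $s_k$ and $-g_k$, and let $K_k=K(T_k)$, where

$$K(T)=\max_{0\le p\le1}\big(\sqrt{p(1-p)}+pT\big)=\tfrac12\big(T+\sqrt{1+T^2}\big).$$

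When a single step is discussed, we omit the index $k$ and use a prime for the index $k+1$.

**Lemma 3.1** Let Assumption 3.1, (5) and (6) hold. Let $a=G'^Ts/S$, and let $r$ be the norm of the part of $G'$ orthogonal to $s$. There is $p\in(0,1]$ such that

$$a=\alpha\lambda pS,\qquad r\le\alpha S\big(\sqrt{p(1-p)}+(1-\lambda)pT\big),\tag{7}$$

$$E'\ge\mu\alpha^2\lambda^2pS^2\ge\mu a^2,\qquad E\ge\alpha(1-\lambda)P.\tag{8}$$

Moreover,

$$u'\le X+\frac{E}{2000}+bu,\qquad \|x'\|^2\le\|x\|^2+S^2-2E+\frac{E}{1000}+2bu.\tag{9}$$

Proof: Put $Y=t'y/\alpha$ and $p=Y^Ts/S^2$. By (5), $\|Y\|^2\le Y^Ts$. Hence $0<p\le1$, and the part of $Y$ orthogonal to $s$ has norm at most $S\sqrt{p(1-p)}$.

Since $g^Ts=(\lambda-1)y^Ts$, the vector $t'g/\alpha$ has component $(\lambda-1)pS$ along $s$, and its orthogonal part has norm $(1-\lambda)pST$. Now (7) follows from $G'=t'g+\alpha Y$.

For any point $v$ we have $g(v)=Hv$, and also $y=Bs$, where $H$ and $B$ are averages of Hessians. Thus $H\preceq qA\preceq qB$, and the Cauchy–Schwarz inequality gives

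$$(g(v)^Ts)^2\le(v^THv)(s^THs)\le q\,(g(v)^Tv)(y^Ts).$$

Taking $v=x'$ and $v=x$, and using $1.0005/q\ge\alpha$, we obtain (8).

Finally, $x^Ts=-E/1.0005+bu\le-E+E/2000+bu$, which gives (9). ∎

In the next three lemmas the directions are given by (3) with $\mu\in[1/2,1]$, and Assumption 3.1 and (5) hold. Call step $k$ *plain* if $\beta_k=0$ and *deflected* otherwise. Step $k+1$ is deflected exactly when $\lambda_k>0$.

For a deflected step let $c\in(0,1]$ be the cosine of the angle between $g_k$ and $s_{k-1}$, and put $N_k=\|G_k\|/(1+c)$. Then

$$s_k=-\mu G_k+\nu N_k\frac{s_{k-1}}{S_{k-1}},\qquad b_k=\frac{\nu N_k}{S_{k-1}}.$$

**Lemma 3.2** Every step satisfies $T\le\nu/\mu$ and $P\ge\mu S^2$. In particular, (6) holds. For a deflected step, with lengths measured in units of $N$:

(a) $S^2-P\le\frac14$, $\ S^2\le4\mu^2$ and $X\le\frac{27}{16}\mu^2+\nu^2\le\frac{27}{16}$.

(b) If $\mu\le\frac35$, then $S^2\le0.64$. If $\mu\le\frac23$, then $S^2\le1$ and $K^2S^2\le0.729$.

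(c) If $\mu\ge\frac23$, then $(4K^2-1)S^2\le5.27\mu\nu$.

Proof: A plain step has $T=0$ and $P=S^2$. For a deflected step with $N=1$, the components of $s$ along and across $-g$ are

$$\eta=\mu+(\mu-\nu)c,\qquad\zeta=\nu\sqrt{1-c^2}.$$

Hence $S^2=\eta^2+\zeta^2$, $T=\zeta/\eta\le\nu/\mu$ and $P=\mu(1+c)\eta$. Also $P/\mu-S^2=\eta\nu(1+2c)-\zeta^2\ge0$, because $\eta\ge\nu$.

(a) We have $S^2-P=\nu^2-\mu\nu c(1+c)\le\frac14$. From $\eta\le\mu(1+c)$ and $\nu\le\mu$ we get $S^2\le2\mu^2(1+c)\le4\mu^2$. By (8) for the preceding step, $E\ge\mu c^2(1+c)^2$. So $X\le\mu^2(1+c)^2(1-c^2)+\nu^2$, and $(1+c)^2(1-c^2)\le\frac{27}{16}$.

(b) For fixed $c$, $S$ is a convex function of $\mu$. At $\mu=\frac12,\frac35,\frac23$ its square equals, respectively,

$$\frac{2-c^2}4\le\frac12,\qquad\frac{13+6c-3c^2}{25}\le0.64,\qquad\frac{5+4c}9\le1 .$$

This gives the bounds on $S$. By convexity, $K(T)\le\frac12+T/\sqrt2$ on $[0,1]$, and $TS=\zeta\sqrt{1+T^2}\le\sqrt2\,\nu$. Thus $KS\le S/2+\nu$. The right side is convex in $\mu$ and is at most $0.8536$ at $\mu=\frac12$ and at $\mu=\frac23$.

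(c) Here $T\le\frac12$ and $K\le0.81$. Since $4K^2-1=4TK$,

$$(4K^2-1)S^2=4K(1+T^2)\zeta\eta\le4.05\,\mu\nu(1+c)\sqrt{1-c^2}\le5.27\mu\nu.\qquad∎$$

**Lemma 3.3** (a) Suppose $\lambda>0$. Put $\xi=1-\alpha(1-\lambda)\in(0,1)$ and $z=\xi/2+(1-\xi)K$. Then

$$N'\le zS,\qquad b'\le\nu z\le\nu K,\qquad E\ge(1-\xi)P.$$

(b) Suppose $\lambda=-\ell\le0$. Put $F=\mu\alpha^2\ell^2pS^2$. Then $E'\ge F$ and

$$S'^2-F\le\alpha^2S^2\big(\mu^2K^2+\mu^3T^2+2\mu^2T^2p^2\ell\big)\le\alpha^2S^2\big(0.49+2\nu^2p\ell\big).$$

Proof: (a) We have $N'=\Phi(a,r)$, where $\Phi(a,r)=\varrho^2/(\varrho+a)$ and $\varrho=\sqrt{a^2+r^2}$. The function $\Phi$ is positively homogeneous, and

$$\frac{\partial\Phi}{\partial r}=\frac r\varrho\Big(1-\frac{a^2}{(\varrho+a)^2}\Big)\in[0,1],\qquad \Phi\big(p,\sqrt{p(1-p)}\big)=\frac{\sqrt p}{1+\sqrt p}\le\frac12 .$$

By (7), $r\le\alpha\lambda S\sqrt{p(1-p)}+\alpha(1-\lambda)KS$. Therefore $N'\le\alpha\lambda S/2+\alpha(1-\lambda)KS\le zS$. The other two claims follow from $b'=\nu N'/S$, $K\ge\frac12$ and (8).

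(b) The next step is plain, and $E'\ge F$ by (8). With $h=\sqrt{p(1-p)}+pT\le K$, (7) gives

$$\frac{S'^2-F}{\alpha^2S^2}\le\mu^2h^2+2\mu^2\ell pTh+\mu^2\ell^2p^2(1+T^2)-\mu\ell^2p .$$

Since $\mu(1+T^2)\le\mu+\nu^2/\mu\le1$, the last two terms add up to at most $-\mu\ell^2p(1-p)$. The first inequality now follows from

$$2\mu^2\ell pT\sqrt{p(1-p)}-\mu\ell^2p(1-p)\le\mu^3T^2.$$

For the second, use $\mu T\le\nu$, $\ \mu\nu^2\le\frac18$ and $\mu K\le\frac12\big(\nu+\sqrt{\mu^2+\nu^2}\big)\le0.6036$. ∎

We now construct a Lyapunov function. As in [9], it is the squared distance to the minimizer plus terms involving the steps. Here these terms depend on the type of the step. Put

$$\Gamma=\frac1{1-\nu K(\nu/\mu)},\qquad\text{so that}\quad\Gamma\le2.523,\quad\nu\Gamma\le1.262,\quad1+\Gamma b_k\le\Gamma,$$

and define

$$V_k=\|x_k\|^2+2\Gamma(b_ku_k)^++\Psi_k,\qquad
\Psi_k=\begin{cases}(2+\nu\Gamma)X_k^+-0.045S_k^2,&\text{step }k\text{ plain},\\ 3.8N_k^2,&\text{step }k\text{ deflected}.\end{cases}$$

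**Lemma 3.4** For every $k\ge0$,

$$V_{k+1}\le V_k-\frac{E_k}{500},\tag{10}$$

$$0.95\|x_k\|^2\le V_k\le\|x_k\|^2+2.53\|G_k\|\|x_k\|+3.8\|G_k\|^2.\tag{11}$$

Proof: The upper bound in (11) follows from $bu\le\nu\|G\|\|x\|$ and $N,S\le\|G\|$. The lower bound is clear for a deflected step. For a plain step, $S^2=X+E\le X^++1.0005S\|x\|$. Hence $S^2\le2X^++1.002\|x\|^2$, and the lower bound follows.

By (9) and $1+\Gamma b'\le\Gamma$,

$$V'\le V-\Psi+R-\Big(0.005-\frac\Gamma{1000}\Big)E,\qquad R:=S^2-1.995E+2\Gamma b'X^++\Psi'.$$

So (10) follows once we show $R\le\Psi$. Note that

$$S^2-1.995E\le2X^+-0.995S^2.\tag{12}$$

*Case 1: the step is plain.* Then $T=0$ and $K=\frac12$. If the next step is deflected, Lemma 3.3(a) gives $b'\le\nu/2$ and $\Psi'\le0.95S^2$. If the next step is plain, then $b'=0$ and Lemma 3.3(b) gives $X'\le S^2/4$, so again $\Psi'\le0.95S^2$. In both situations (12) yields $R\le(2+\nu\Gamma)X^+-0.045S^2=\Psi$.

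In the remaining cases the step is deflected. We measure lengths in units of $N$ and must show $R\le3.8$.

*Case 2: the next step is plain.* Here $b'=0$ and $\lambda=-\ell\le0$. If $S'^2\le F$, then $\Psi'\le0$. Otherwise $\Psi'\le3.22(S'^2-F)-0.045F$. Using Lemma 3.3(b), (8) and $P\ge\mu S^2$, we get

$$\Psi'\le\alpha^2S^2\big(1.58+6.44\nu^2p\ell-0.045\mu p\ell^2\big)^+,\qquad E\ge\alpha\mu(1+\ell)S^2.\tag{13}$$

Let $\mu\le\frac35$. We have $\alpha\ell\ge\alpha^2p\ell$ and

$$(6.44\nu^2-1.995\mu)\ell-0.045\mu\ell^2\le0.6125\ell-0.0225\ell^2\le4.17 .$$

Hence, by (13) and Lemma 3.2(b),

$$R\le(1-0.9975\alpha+5.75\alpha^2)S^2\le5.76\cdot0.64<3.8.$$

Let $\mu\ge\frac35$. Then $6.44\nu^2\le1.74\mu$. Use $1.995E\ge1.74\alpha E+E/4$ and apply (13) to the first summand. The terms containing $\ell$ have a nonpositive sum, and Lemma 3.2(a) gives

$$R\le\frac X4+\Big(\frac34+(1.58-1.74\mu)^+\Big)S^2\le\frac{27}{64}+\max\{3\mu^2,\ \mu^2(9.32-6.96\mu)\}\le\frac{27}{64}+3<3.8 .$$

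*Case 3: the next step is deflected.* By Lemma 3.3(a) and (12),

$$R\le2(1+\nu\Gamma z)X^++(3.8z^2-0.995)S^2.\tag{14}$$

Let $\mu\le\frac23$. Then $X\le(1-\xi)(S^2-P)+\xi S^2\le(1+3\xi)/4$. Also $1+\nu\Gamma z\le2.524-0.892\xi$, since $K\le K(1)$. So the first term of (14) is at most $1.262+3.34\xi-1.338\xi^2$.

The second term is convex in $\xi$ and negative at $\xi=1$. At $\xi=0$ it equals $(3.8-0.995/K^2)K^2S^2$, which is at most $3.12\cdot0.729<2.28$. It is therefore at most $2.28(1-\xi)$, and

$$R\le3.542+1.06\xi-1.338\xi^2<3.76 .$$

Let $\mu\ge\frac23$. Then $1+\nu\Gamma z\le\Gamma\le(1-0.81\nu)^{-1}\le1+1.11\nu$, and $3.8z^2-0.995\le4K^2-1$. By Lemma 3.2(a), (c) and $\nu\le\frac13$,

$$R\le2(1+1.11\nu)\Big(\frac{27}{16}\mu^2+\nu^2\Big)+5.27\mu\nu\le3.375-3\nu+5.27\nu(1-\nu)<3.63 .$$

This proves (10). ∎

**Theorem 3.1** Let Assumption 3.1 hold, let the directions be given by (3) with $\mu\in[1/2,1]$, and let the step-lengths satisfy (5). Put $D=\|x_0-x^*\|^2+4\|x_1-x_0\|^2$. Then for all $k\ge1$,

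$$\|x_k-x^*\|^2\le\frac{D}{0.95}\Big(1-\frac{\tau}{10^4\kappa}\Big)^{k-1},\qquad \min_{1\le j\le k}f(x_j)-f(x^*)\le\frac{1000LD}{\tau k}.$$

In particular, Algorithm 2.1 with $\alpha=1/q$ satisfies these bounds with $\tau=1/q$. On a strictly convex quadratic they hold with $\alpha=\tau=1$.

Proof: We have $g_k^Tx_k\ge m\|x_k\|^2$ and $g_k^Tx_k\ge\|g_k\|^2/L$. For $k\ge1$ also $\tau/L\le t_k\le1/m$. Hence $\|x_k\|^2$ and $\|G_k\|^2$ are both at most $2\kappa E_k/\tau$, and (11) gives $V_k\le15\kappa E_k/\tau$. By (10),

$$V_{k+1}\le\Big(1-\frac\tau{10^4\kappa}\Big)V_k\qquad(k\ge1).\tag{15}$$

Since $V_1\le V_0\le D$, the first bound follows from (11).

Summing (10) gives $\sum_jE_j\le500D$. By convexity, $E_j\ge\frac{\tau}{2L}(f(x_j)-f(x^*))$ for $j\ge1$. This proves the second bound. ∎

**Theorem 3.2** Suppose the iterates of Algorithm 2.2 converge to a stationary point $x^*$ near which $f$ is twice continuously differentiable. Suppose the eigenvalues of $\nabla^2f(x^*)$ lie in an interval $(m,L)$ with $m>0$, $\theta_{\min}\le1/L$ and $\theta_{\max}\ge1/m$. Put $\kappa=L/m$ and $\tau=\min\{1,2\sigma_1(1-\gamma)\}$. Then the convergence is R-linear. If

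$$M\ge1+\frac{10^4\kappa}\tau\ln\frac{48\kappa^5}{w},\tag{16}$$

then the first trial $t_k=\theta_k^S$ is accepted for all large $k$.

For equal weights, $w=1/M$, condition (16) holds when $M\ge C(\kappa/\tau)\ln(2\kappa/\tau)$ with an absolute constant $C$.

Proof: Let $x^*=0$ and $f(x^*)=0$. On a small ball around $0$, Assumption 3.1 holds with $q=1.0005$. The inequality $P\ge\mu S^2$ says that $\|d_k\|^2\le-g_k^Td_k$, so $\|d_k\|\le\|g_k\|$. For large $k$ all trial points therefore lie in the ball, and $\theta_k=\theta_k^S$.

A trial $t$ rejected by (4) also violates the monotone Armijo condition, so

$$t>\frac{2(1-\gamma)|g_k^Td_k|}{L\|d_k\|^2}\ge\frac{2(1-\gamma)}L.$$

Thus (5) holds with $\alpha=1$ for large $k$. The proof of (15) at index $k$ uses Assumption 3.1 only on the convex hull of $0,x_{k-1},x_k,x_{k+1}$, and uses (5) only at indices $k$ and $k+1$. So (15) holds for large $k$, and the convergence is R-linear.

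Since $\|G_j\|\le\kappa\|x_j\|$ for large $j$, (11), (15) and (16) give, for large $k$,

$$\|x_k\|^2\le8\kappa^2\Big(1-\frac\tau{10^4\kappa}\Big)^{M-1}\|x_{k-M+1}\|^2\le\frac{w}{6\kappa^3}\|x_{k-M+1}\|^2 .$$

Using $\|\theta_kd_k\|\le\kappa\|x_k\|$, we obtain

$$f(x_k+\theta_kd_k)-\gamma\theta_kg_k^Td_k\le3\kappa^2L\|x_k\|^2\le\frac{wm}2\|x_{k-M+1}\|^2\le wf(x_{k-M+1}).$$

As $f\ge0$ on the ball, (4) holds with $t=\theta_k$. ∎

Lemma 3.1 also applies to other conjugate gradient parameters. Consider

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad0\le\beta_k\le\rho\frac{\|g_k\|}{\|d_{k-1}\|}.\tag{17}$$

Any of the classical formulas (FR, PRP, HS, CD, LS, DY) can be truncated to this interval.

**Theorem 3.3** Let Assumption 3.1 and (5) hold, and let the directions satisfy (17) with $\rho=1/20$. Then for $k\ge1$,

$$\|x_k-x^*\|^2\le\Big(1-\frac\tau{40\kappa}\Big)^{k-1}\big(\|x_1-x^*\|^2+\|x_1-x_0\|^2\big).$$

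Proof: The steps have the form (6) with $\mu=1$. Put $W_k=\|G_k\|$ and $h_k=u_k^+/S_{k-1}$ for $k\ge1$. Then

$$b_kS_{k-1}\le W_k/20,\qquad 0.95W_k\le S_k\le1.05W_k,\qquad T_k^2\le1/399,\qquad K_kS_k\le0.552W_k.$$

By (7), $r\le KS+|a|T$, so $r^2\le1.1K^2S^2+11a^2T^2$. Together with (8), this gives

$$W_{k}^2\le1.028E_{k}+0.336W_{k-1}^2\qquad(k\ge1).\tag{18}$$

By (9), $h_{k+1}\le S_k+h_k/19$, and hence $h_{k+1}^2\le\frac{19}{18}S_k^2+\frac1{19}h_k^2$. Also by (9),

$$\|x_{k+1}\|^2\le\|x_k\|^2-1.999E_k+S_k^2+0.05(W_k^2+h_k^2).$$

Let $U_k=\|x_k\|^2+0.06h_k^2+0.65W_{k-1}^2$. The last two inequalities and then (18) yield

$$\begin{aligned}U_{k+1}-U_k&\le-1.999E_k+1.873W_k^2-0.65W_{k-1}^2-0.006h_k^2\\&\le-0.07E_k-0.02W_{k-1}^2-0.006h_k^2 .\end{aligned}$$

Since $E_k\ge\tau\|x_k\|^2/\kappa$, the right side is at most $-\tau U_k/(40\kappa)$. Finally, $h_1\le S_0=W_0$, so $U_1\le\|x_1\|^2+S_0^2$. ∎

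**Corollary 3.1** Let $f$ be a strictly convex quadratic with condition number $\kappa$. If (17) holds with $\rho\le1/(20\sqrt\kappa)$, and $t_k=\alpha\theta_k^L$ for $k\ge1$ with a fixed $\alpha\in(0,1]$, then $x_k\to x^*$ R-linearly.

Proof: Let $f(x)=\frac12x^TAx$. We use the standard change of variables that exchanges the two step-lengths. Put $\tilde x_k=A^{-1/2}x_k$ and $\tilde d_k=A^{-1/2}d_k$. Then $\tilde d_k=-A\tilde x_k+\beta_k\tilde d_{k-1}$ and $\beta_k\|\tilde d_{k-1}\|\le\rho\sqrt\kappa\|A\tilde x_k\|$. The short step-length of $\{\tilde x_k\}$ is the long step-length of $\{x_k\}$. Apply Theorem 3.3 to $\{\tilde x_k\}$. ∎

## 4 Examples of divergence

We first show that Theorem 3.1 fails for the long step-length. In the example, a long step creates a large gradient in the stiff coordinate. The memory term, whose norm is matched to that gradient, then throws the other coordinate far from the solution.

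**Theorem 4.1** For every $\mu\in(1/2,1)$ there are $\kappa>1$, $x_0\in R^2$ and $t_0\in[1/\kappa,1]$ with the following property. On $f(x)=\frac12x^T\mathrm{diag}(1,\kappa)x$, the iteration with directions (3) and $t_k=\theta_k^L$ $(k\ge1)$ is unbounded.

Proof: Superscripts denote coordinates. Put

$$r_k=|g_k^{(2)}/g_k^{(1)}|,\qquad v_k=\nu r_k^2/\mu,\qquad\vartheta(r)=\frac{1+r^2}{1+\kappa r^2}.$$

The function $\vartheta$ is decreasing. If step $k$ is plain, then

$$t_{k+1}=\vartheta(r_k),\qquad r_{k+1}=r_k\frac{|1-\mu\kappa t_k|}{1-\mu t_k},\tag{19}$$

and step $k+1$ is plain exactly when $\mu t_k\le t_{k+1}$.

Start from $g_0=(1,10/\sqrt\kappa)$ and $t_0=\vartheta(\sqrt{\mu\bar v/\nu})$, where $\bar v\in[\nu^2/20,\,1.02\nu^2]$. We will choose $\kappa$ and $\bar v$ so that this state recurs on a larger scale. All limits are for $\kappa\to\infty$ with $\mu$ fixed, uniformly in $\bar v$.

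*Steps 0 and 1.* We have $t_0\to0$ and $t_1\to1/101$, so step 1 is plain. Also $|1-\mu\kappa t_0|\to\chi:=\nu/\bar v-\nu\ge1.46$. Hence $t_2\to1/(1+100\chi^2)<1/214$, while $\mu t_1\to\mu/101>1/202$. So step 2 is deflected. Moreover, $x_2=O(1)$, $g_2^{(1)}=O(1)$, $|g_2^{(2)}|$ has exact order $\sqrt\kappa$, and $s_1/\|s_1\|\to(-1,0)$.

*Step 2.* The number $Q=t_2\|g_2\|$ has exact order $\sqrt\kappa$, and the cosine between $g_2$ and $s_1$ tends to $0$. After reflecting coordinates, both $s_2/Q$ and $x_3/Q$ tend to $(\nu,\mu)$.

*Step 3.* Let $(\tilde c,c)=(\nu,\mu)/\sqrt{\mu^2+\nu^2}$ and $\omega=(\mu^2+\nu^2)/\mu<1$. Since $g_3/\|g_3\|\to(0,1)$, step 3 is deflected, with cosine tending to $c$. Also $t_3\|g_3\|/Q\to\omega$. Thus

$$\frac{s_3}Q\to\omega\Big(\frac{\nu\tilde c}{1+c},\ -\mu+\frac{\nu c}{1+c}\Big).$$

The second coordinate of this limit lies in $(-\mu,0)$. So both coordinates of $x_4/Q$ have positive limits, and $g_4^Ts_3<0$ for large $\kappa$.

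*Step 4.* This step is plain, and $\mu\kappa t_4\to\mu(1+T^2)\le\omega<1$, where $T=\nu\tilde c/(\mu+(\mu-\nu)c)$. Since $\kappa t_5\to1$, step 5 is plain. Furthermore $r_5<r_4$ and $v_5=(1+o(1))C\kappa^2$, where $C>0$ depends only on $\mu$. The coordinate $|g_5^{(1)}|$ has exact order $\sqrt\kappa$.

*The remaining steps.* Let $J$ be a large integer, and let $\kappa$ range over the interval on which

$$Z:=C\kappa^2\nu^{2(J-7)}\in[0.9,\,3].$$

Then $J=O(\log\kappa)$. For $k\ge5$, as long as the steps are plain and $v_{k-1}\ge1.8$, (19) gives

$$v_{k+1}=\nu^2v_k\Big(1-\frac1{v_{k-1}}\Big)^2\big(1+O(1/\kappa)\big).\tag{20}$$

In particular $r_k$ decreases, so $t_k$ increases and the steps remain plain. By induction,

$$\tfrac12Z\nu^{-2(J-2-k)}\le v_k\le(1+o(1))Z\nu^{-2(J-2-k)}\qquad(5\le k\le J-2).$$

Indeed, the lower bounds at earlier indices give

$$\sum_{j=4}^{k-2}\frac1{v_j}\le\frac{2\nu^4}{0.9(1-\nu^2)}+o(1)<0.19,$$

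so the product of the factors $(1-1/v_j)^2$ in (20) lies in $[0.62,1]$.

It follows that $v_{J-3}\ge1.8$ and $v_{J-2}\ge0.45$. By (20),

$$\nu^2/20\le v_{J-1}\le(1+o(1))\nu^2v_{J-2}.\tag{21}$$

Steps $J-1$ and $J$ are plain as well.

*Closing the orbit.* Put $\Delta=1-\mu\kappa t_{J-1}=\nu(1-1/v_{J-2})+O(1/\kappa)$, and define

$$F_1=\frac{\sqrt\kappa\,r_{J-1}\Delta}{1-\mu t_{J-1}}-10,\qquad F_2=\min\{v_{J-1},1.02\nu^2\}-\bar v .$$

The types of the steps do not change on the rectangle of parameters $(Z,\bar v)$, so $F_1$ and $F_2$ are continuous on it.

At $Z=0.9$ we have $v_{J-2}\le0.9+o(1)$, so $F_1<0$. At $Z=3$ we have $v_{J-2}\ge1.5$, so $F_1>0$. By (21), $F_2\ge0$ at the lower end of the range of $\bar v$, and clearly $F_2\le0$ at the upper end. By the Poincaré–Miranda theorem [17], two continuous functions with these signs on opposite sides of a rectangle have a common zero.

At this zero $\Delta=O(\kappa^{-1/2})$, so $v_{J-2}\to1$. By (21), $v_{J-1}<1.02\nu^2$, and hence $v_{J-1}=\bar v$. Thus $t_J=t_0$ and $r_J=r_0$.

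Steps $5,\dots,J-1$ multiply $g^{(1)}$ by $1-O(\kappa^{-1}\log\kappa)$. So, up to reflections, $g_J=\Lambda g_0$ with $\Lambda$ of exact order $\sqrt\kappa$. The iteration is homogeneous and commutes with reflections of the coordinates. Therefore $\|x_{iJ}\|=\Lambda^i\|x_0\|\to\infty$ when $J$ is large enough. ∎

The next theorem shows that the order $\kappa^{-1/2}$ in Corollary 3.1 is exact.

**Theorem 4.2** Let $0<\rho\le1/20$ and $\kappa\ge10^4/\rho^2$. On $f(x)=\frac12x^T\mathrm{diag}(1,\kappa)x$ there are a starting point and parameters $\beta_k$ satisfying (17) for which the iteration with $t_0=1$ and $t_k=\theta_k^L$ $(k\ge1)$ is unbounded.

Proof: Put $a=\rho/2$ and $\omega=\kappa^{-1/2}\le a/50$. Suppose $g_0=(1,h)$ with $h\in[\omega,2\omega]$, $t_0=1$ and $d_0=-g_0$. We show that four steps lead to a state of the same form, multiplied by a factor of modulus at least $4$. Taking $\beta_4=0$ and repeating then proves the theorem.

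With $H=(\kappa-1)h$ we have $g_1=(0,-H)$ and $t_1\in[1/5,1]$. The choice $\beta_1=aH$ satisfies (17). It gives

$$d_1=H(-a,r),\qquad g_2=H(-t_1a,Z),\qquad r=1-ah,\qquad Z=\kappa t_1r-1\ge\kappa/6 .$$

Then $\kappa t_2=1/(1-\delta)$, where $\delta=a^2(1-1/\kappa)/(a^2+r^2)\in[0.9a^2,1.1a^2]$.

For $j\in[0,\delta]$ take $\beta_2=jZ/r$. This satisfies (17), because $\beta_2\|d_1\|\le2a^2HZ$. We get

$$d_2=H\big(t_1a-jZa/r,\ -(1-j)Z\big),$$

$$g_3=-H\big(t_1a(1-t_2)+t_2jZa/r,\ \ \kappa t_2Z(\delta-j)\big).$$

The ratio $g_3^{(2)}/g_3^{(1)}$ is at least $Z\delta/a>\omega$ at $j=0$ and vanishes at $j=\delta$. So for some $j$ we have $g_3=-\Lambda(1,\omega)$, with $\Lambda\ge Ha/6\ge8$.

Since $|d_2^{(1)}|\le|d_2^{(2)}|$, we have $t_3\le2/\kappa$. Take $\beta_3=\Lambda\omega/|d_2^{(2)}|$. Then $\beta_3\|d_2\|\le\sqrt2\Lambda\omega\le\rho\|g_3\|$, and $d_3=(\Lambda(1+\omega'),0)$ with $|\omega'|\le\omega$. Hence $t_4=1$ and $g_4=-\Lambda\big(1-t_3(1+\omega'),\,\omega\big)$, which has the required form. ∎

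Finally, the memory term in Theorem 3.3 cannot be replaced by an arbitrary vector of the same norm, however small the constant $\rho$ is made.

**Theorem 4.3** For every $\delta\in(0,1)$ there are a strictly convex quadratic, in a dimension depending on $\delta$, a starting point, and directions with $\|d_k+g_k\|\le\delta\|g_k\|$, such that the iteration with $t_0=1$ and $t_k=\theta_k^S$ $(k\ge1)$ is unbounded.

Proof: Fix an integer $J$ with $\delta^2\sqrt J>4$ and put $a=\delta/\sqrt J$. Let the Hessian be $\mathrm{diag}(1,R,\dots,R^J)$, with coordinate vectors $e_0,\dots,e_J$ and minimizer $0$. Below, $o(1)$ refers to $R\to\infty$.

From $x=e_0$ and $t=1$, take $d=-e_0+a\sum_{j\ge1}e_j$. This gives the case $i=J$ of the state

$$x=\xi e_0+\sum_{j=1}^ia_je_j,\qquad a_j=a+o(1),\qquad\xi=(J-i)\frac{\delta a}2+o(1),\qquad t=(1+o(1))R^{-i}.$$

For $i\ge1$, two steps lead from state $i$ to state $i-1$.

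First take $d=a_i(-e_i+\delta e_0/2)/t$. Since $g=a_iR^i(e_i+o(1))$, this direction is admissible for large $R$. The step removes coordinate $i$, adds $\delta a_i/2$ to $\xi$, and leaves $t=(1+o(1))R^{-i}$.

Then take $d=-(g^Te_{i-1})e_{i-1}$, for which $\|d+g\|=o(\|g\|)$. This step multiplies coordinate $i-1$ by $1-o(1)$ and gives $t=R^{-(i-1)}$ exactly.

State $0$ is $x=\xi e_0$, $t=1$, with $\xi=\delta^2\sqrt J/2+o(1)>2$. By homogeneity the cycle can be repeated indefinitely. ∎
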